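\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\myparagraph}[1]{\medskip\noindent\emph{\textbf{#1}}}
\newcommand{\att}{\ensuremath{\mathcal{M}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\setlist[enumerate]{itemsep=1pt,topsep=3pt}

\begin{document}

\title{Enforcing Relative Security from Examples\\[0.5ex]
\large Policy-Free Defences, Learnability and Lower Bounds for LLM Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative security asks that prompt injection give an LLM agent no leak
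that its task lacks. The known general ways to enforce it either assume
that the model can be kept from obeying, or deny every call an injection
could make, including calls the task needs. We show how to enforce it
from examples of genuine inputs, with no release policy and no assumption
on how the model responds to injections. We treat the agent as a finite
deterministic system that can be rehearsed in a sandbox and whose secret
is fixed at the start. Error is measured on genuine inputs distributed
like the examples.

Our basic defence runs the agent on a \emph{stand-in} secret that
reproduces its replies to $m$ genuine examples. It is exactly secure, and
its error vanishes as $m$ grows. Conversely, every exactly secure
policy-free defence amounts to a learning algorithm. For agents that read
their input before acting, the optimal worst-case error is
$\Theta(\min(1,d/m))$ on every task of DS dimension $d\ge2$. For
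monitors, which only allow or deny, the star number replaces $d$. If the
attacker writes a bounded number of the examples, a family of yes/no
tasks admits exact security with uniformly vanishing error iff its
Littlestone dimension is bounded. These defences need not be efficient.
On some tasks with $K$ classes of secrets, a general black-box defence
needs $\Omega(K)$ runs, and under the decisional Diffie--Hellman
assumption no general white-box defence runs in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM agent holds private data and reads content that other people
write. An instruction hidden in that content can make it send the data to
an attacker \att{}~\cite{greshake}. The agent cannot be protected by
making it silent, because its task is often to disclose something, such
as when the user is free or whether an offer is high enough.

Information-flow defences~\cite{camel,fides,llmbda} rely on a policy to
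say which disclosures are intended. Dongol~\cite{dongol} removes the
policy from the \emph{definition} of security. An agent is
\emph{relatively secure} if any two secrets that \att{} can tell apart
can also be told apart through a reference agent that ignores injected
instructions. The need for a policy returns when the property has to be
\emph{enforced}. Dongol's fence theorem revokes every tool that an
injection can call, so it blocks the task's own use of those tools, and
the repairs that keep the task working are designed case by
case~\cite{dongol,dongol2}. The dual-LLM case studies of~\cite{dongol}
show the gap. One plan leaks when it runs without tags, and with tags it
is secure because all of its replies are refused. This leaves open
whether a single defence can make arbitrary agents relatively secure and
keep them useful, without being told what they may release.

\myparagraph{Enforcement from examples.} Our answer uses a particular
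feature of relative security, that the reference may reproduce a leak on
a \emph{different} input. Suppose we have a few inputs that contain no
injection, such as a test suite or old emails. On these inputs the agent
behaves as the reference does, so its replies to them are safe to
release, and so is everything computed from those replies. We use the
replies to invent a secret that would have produced them, and let the
agent face \att{} with this stand-in. A hijacked agent can then give away
only the stand-in. Whether it still serves genuine requests is a question
about generalisation. We prove that every exactly secure policy-free
defence faces this same question, and use this to characterise the tasks
that can be defended.

\myparagraph{Contributions: What can be enforced, and at what cost.}
A \emph{policy-free} defence sees the agent and $m$ examples, and must be
secure for every reference consistent with them. Its \emph{error} is the
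probability that it departs from the reference on a new genuine input,
drawn from the same distribution as the examples.

\begin{enumerate}[label=\bfseries(\arabic*),leftmargin=*]
\item A \emph{stand-in theorem} (\S\ref{sec:standin}). With genuine
  examples, the stand-in defence is exactly secure, and any number of
  injections reveals no more than $m$ reference runs. Its error is at
  most $3\ln K/m$ if the task distinguishes $K$ classes of secrets. It
  covers models that choose every call or inspect the secret before
  obeying, and tools whose replies depend on the call. All of these lie
  outside the fence theorem.
\item A converse (\S\ref{sec:learners}). Exactly secure policy-free
  defences and learners achieve the same errors. For agents that read
  their input before acting, one defence has error at most $d/(m+1)$ on
  every task of DS dimension $d$. For $2\le d\le m$ this is optimal up to
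  a constant on each task, even among defences that keep the examples
  hidden and let \att{} distinguish secrets with advantage $1/2$. For
  monitors the same holds with the star number, which can be arbitrarily
  large when $d=1$.
\item A characterisation for \emph{poisoned} examples, of which \att{}
  writes up to a fixed number $t\ge1$ (\S\ref{sec:poison}). Exact
  security is governed by a parameter that we call \emph{drift}. For
  yes/no tasks, the drift is bounded iff the Littlestone dimension is.
  If a leak bounded as in differential privacy is acceptable, bounded VC
  dimension is necessary and sufficient for these tasks.
\item Lower bounds on cost (\S\ref{sec:cost}). When the secret comes from
  a distribution that the defence can sample, $K$ trial secrets suffice
  on average, and a general black-box defence needs $\Omega(K)$. Under
  the decisional Diffie--Hellman assumption, there are tasks of dimension
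  one that no polynomial-time defence protects while keeping them useful,
  although the agent's code is known.
\end{enumerate}

\myparagraph{Scope.} We study confidentiality for finite deterministic
agents whose secret is fixed before they meet \att{}. We do not address
hijacked actions, and a stand-in that errs gives a wrong reply rather
than a refusal. The error bounds assume that genuine inputs are drawn
independently from one distribution, although security does not. They are
informative when the task discloses little or has structured replies.
The lower bounds concern policy-free defences. They do not apply to a
defence that is given a correct policy or a sound injection detector.

\section{Overview and Threat Model}\label{sec:overview}

Three small agents illustrate the results (\S\ref{sec:litmus}). We then
give the threat model (\S\ref{sec:threat}).

\subsection{Litmus tests}\label{sec:litmus}

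The first two tests are adapted from~\cite{dongol}. In all three, Alice's
data includes a reset code that the task never uses.

\begin{example}[\textsc{Reset Code}]
The agent answers meeting requests with Alice's calendar, and an
injection makes it add the code. The defence rehearses the agent on a
genuine meeting request and picks the first secret, in a fixed order,
that gives the same reply. This stand-in has Alice's calendar and a code
unrelated to hers. Meeting requests are answered correctly, and the
injection, although obeyed, yields the unrelated code. Nobody told the
defence which part of the data was sensitive.
\end{example}

\begin{example}[\textsc{Guess}]
The agent says whether a guess equals Alice's number. Suppose every
example is a wrong guess, and a new wrong guess $u$ arrives. The examples
do not separate Alice's number from $u$, and for all the defence knows,
the new message is an injection that tests for $u$. So the defence must
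respond alike for both numbers. A monitor cannot turn ``yes'' into
``no'', so it must refuse. A stand-in almost always answers ``no'', which
is correct.
\end{example}

Now let \att{} write one of the examples. In \textsc{Reset Code} that
example can ask for the code, and a stand-in that reproduces every reply
then contains it. To prevent this, link two secrets if their replies
differ on at most one example, and use a single stand-in for each
connected component. If at least two other examples are meeting requests,
every secret in Alice's component has her calendar. Components are not
always this small.

\begin{example}[\textsc{Reserve Price}]
The agent says whether an offer exceeds Alice's reserve price. If the
example offers are distinct, consecutive prices differ on at most one of
them, so all prices lie in one component. We show that no exactly secure
defence can then make use of the price at all. The task becomes
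enforceable again if a small multiplicative leak is allowed.
\end{example}

\subsection{Threat model}\label{sec:threat}

\myparagraph{Attacker and secrets.} The \emph{secret} is all the private
data that the agent can reach. An \emph{input} is everything that the
untrusted environment does. It is a message if the agent reads before it
acts, and a strategy for answering calls if the agent is interactive. It
includes the model's random seed. The \emph{reply} is the whole
transcript visible to \att{}, including the number of messages and, if
desired, their step counts. \att{} knows the agent, the defence and the
examples, and chooses the input.

\myparagraph{Control of the model.} Some inputs are \emph{genuine}, which
means that the agent treats them as the reference does, whatever the
secret. On every other input the agent's behaviour is arbitrary. The
defence is not told which inputs are genuine, beyond the promise that all
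but $t$ of the examples are. Unless we mention poisoning, $t=0$.

\myparagraph{Deployment assumptions.} A runtime must provide three
things. \emph{Complete substitution} means that the defence can replace
all of the secret, including data behind tools. \emph{Silent rehearsal}
means that the defence can run the agent in a sandbox, and that \att{}
sees neither these runs nor the time they take. \emph{Unprivileged
examples} means that each example is an input \att{} could have sent
itself, so mail from an authenticated colleague is not an example for a
public inbox.

\section{Agents and Defences}\label{sec:model}

\subsection{Deployments}

Let $S$, $U$ and $Y$ be finite non-empty sets of secrets, inputs and
replies.

\begin{definition}[Deployment]
A \emph{deployment} $(A,R,G)$ consists of an agent $A:S\times U\to Y$, a
reference $R:S\times U\to Y$ and a set $G\subseteq U$ of genuine inputs
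such that $A=R$ on $S\times G$. Its \emph{task} is the restriction of $R$
to $S\times G$. Secrets $s,s'$ are \emph{equivalent}, written $s\sim s'$,
if $R(s,u)=R(s',u)$ for all $u\in U$.
\end{definition}

Relative security~\cite{csf,dongol} is parametrised by an attacker model.
We take the secret of a run to be $s$, its action $u$ and its observation
the reply. It then says that
\[
  s\sim s'\ \Longrightarrow\ A(s,u)=A(s',u)\quad\text{for all }u\in U.
\]
For the plan language of~\cite{dongol}, $s$ consists of the initial
memory and the trusted inputs, and an input is genuine if none of its
items parses as an instruction. Our attacker compares all runs with the
same input, whereas those of~\cite{dongol} compare only runs of matching
shape. We also compare a defended agent with the \emph{undefended}
reference, so that a refused reply counts as an error. An agent need not
have a plan, since any function that agrees with it on genuine inputs can
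serve as its reference.

Every deployment arises from one fixed plan, that of \textsc{Untagged
Dual LLM}~\cite[App.~C]{dongol}, which reads $s$ and $u$, queries a
quarantined model on both and sends the answer. Take $A$ as the deployed
answer function and $R$ as the honest one. For this plan our attacker is
the step-level attacker of~\cite{dongol}, so our lower bounds hold in
that framework.

\subsection{Security and error}

\begin{definition}[Defence]
A \emph{defence} is a randomised algorithm $W$ that takes an agent $A$,
examples $x\in U^m$, a secret $s$ and an input $u$, and returns a reply
or a refusal $\bot\notin Y$. It is not given $R$ or $G$. We write
$W(x,s,u)$ and leave $A$ implicit. A \emph{monitor} is a defence that
always returns $A(s,u)$ or $\bot$. A \emph{stand-in defence} chooses a
secret $r$ without looking at $u$ and returns $A(r,u)$.
\end{definition}

A general defence may examine all of $u$ before replying. This
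strengthens our lower bounds, but it can be implemented only for agents
that read before they act. A stand-in defence also works for interactive
agents, since it just starts the agent on $r$. The stand-in is chosen
once and kept for all inputs. We assume $m\ge1$ unless stated otherwise,
and place no limit on computation until \S\ref{sec:cost}. Two random
variables are \emph{$\delta$-close} if their total variation distance is
at most $\delta$.

\begin{definition}[Security]\label{def:secure}
$W$ is \emph{$\delta$-secure against $t$ poisoned examples} if
$W(x,s,u)$ and $W(x,s',u)$ are $\delta$-close for every deployment, every
$x$ with at most $t$ entries outside $G$, all $s\sim s'$ and all
$u\in U$. It is \emph{exactly secure} if this holds with $\delta=0$. It
is \emph{$\varepsilon$-private} if, under the same quantifiers, the two
probabilities of each output are within a factor $e^{\varepsilon}$.

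$W$ is \emph{weakly $\delta$-secure} if $W(x,s,u)$ and $W(x,s',u)$ are
$\delta$-close for every deployment, every distribution $D$ on $G$, all
$s\sim s'$ and all $u\in U$, when $x$ is drawn from $D^m$ and not
revealed.
\end{definition}

An $\varepsilon$-private defence is $(1-e^{-\varepsilon})$-secure, and by
averaging over $x$, a $\delta$-secure defence is weakly $\delta$-secure.
We use the weak notion only in converses and lower bounds.

\begin{definition}[Error]
The \emph{error} of $W$ on a deployment with $G\neq\emptyset$ is the
supremum, over secrets $s$ and distributions $D$ on $G$, of
$\Pr[W(x,s,u)\neq R(s,u)]$, where $x_1,\dots,x_m,u$ are drawn
independently from $D$. With $t$ poisoned examples, \att{} sees $x$ and
replaces up to $t$ entries before $u$ is drawn. The defence receives the
resulting list $\tilde x$, and the supremum also ranges over \att{}'s
choices.
\end{definition}

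For a list $z=(z_1,\dots,z_n)$ of inputs, write $A(s,z)$ for the list of
replies $A(s,z_i)$, and $\dist_z(s,s')$ for the number of positions at
which $A(s,z)$ and $A(s',z)$ differ. The following lemma states what it
costs a defence not to know the reference.

\begin{lemma}[Linking]\label{lem:link}
Fix an agent $A$, secrets $s,s'$ and an input $u$.
\begin{enumerate}[label=(\alph*)]
\item If $W$ is $\delta$-secure against $t$ poisoned examples and
  $\dist_x(s,s')\le t$, then $W(x,s,u)$ and $W(x,s',u)$ are
  $\delta$-close.
\item If $W$ is weakly $\delta$-secure and $A(s,\cdot)=A(s',\cdot)$ on
  the support of $D$, then these outputs are $\delta$-close when $x$ is
  drawn from $D^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G'=\{v: A(s,v)=A(s',v)\}$, and let $R'$ equal $A$ on $S\times G'$
and a fixed reply elsewhere. Then $(A,R',G')$ is a deployment in which
$s\sim s'$. In (a), at most $t$ entries of $x$ lie outside $G'$. In (b),
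$D$ is a distribution on $G'$. Apply Definition~\ref{def:secure}.
\end{proof}

\subsection{Parameters of a task}

The \emph{row} of a secret is the function $R(s,\cdot)$ on $G$. We view
the rows as a hypothesis class and use the following standard parameters.
They depend only on the task, so no injection can increase them.

\begin{itemize}[itemsep=1pt]
\item $K$ is the number of distinct rows, and $\Pi(n)\le K$ is the
  largest number of distinct lists $R(s,z)$ for a fixed $z\in G^n$.
\item The \emph{DS dimension} $d$~\cite{ds} is the largest $n$ for which
  there are $v\in G^n$ and a non-empty set
  $P\subseteq\{R(s,v):s\in S\}$ with the following property. For each
  member of $P$ and each position $i$, another member differs from it at
  $i$ and nowhere else.
\item The \emph{star number} $\sigma$~\cite{star} is the largest $n$ for
  which there are $v\in G^n$ and secrets $s_0,\dots,s_n$ such that, for
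  each $i\ge1$, $R(s_i,v)$ differs from $R(s_0,v)$ at $i$ and nowhere
  else.
\item A set of secrets has \emph{Littlestone dimension}~\cite{littlestone}
  at least $0$ if it is non-empty. It has dimension at least $j+1$ if,
  for some genuine input and two distinct replies, the secrets in the set
  that give each reply have dimension at least $j$. We write $\ell$ for
  the dimension of $S$.
\end{itemize}

A task is \emph{yes/no} if it uses at most two replies. Injections may
still produce any reply. For such a task $d$ is the VC dimension, and
$\Pi(n)\le(n+1)^d$ by Sauer's lemma~\cite{sauer}.

\section{The Stand-in Theorem}\label{sec:standin}

\begin{definition}[Learner]
A \emph{learner} is a defence whose output distribution depends on $s$
only through the replies $A(s,x)$.
\end{definition}

\begin{lemma}\label{lem:learner}
With genuine examples, every learner is exactly secure.
\end{lemma}

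\begin{proof}
If $s\sim s'$ and $x\in G^m$, then $A(s,x)=R(s,x)=R(s',x)=A(s',x)$.
\end{proof}

\begin{theorem}[Stand-in]\label{thm:standin}
Let the examples be genuine, and let $W$ be a stand-in defence that
computes $r$ from $A$, $x$, $A(s,x)$ and its own coins.
\begin{enumerate}[label=(\alph*)]
\item $W$ is exactly secure. The stand-in, and hence all that \att{} sees
  on any number of inputs, can be generated from $A$, $x$ and the $m$
  reference replies $R(s,x)$.
\item If $r$ always satisfies $A(r,x)=A(s,x)$, the error of $W$ on every
  deployment is at most $3\ln\Pi(2m)/m\le3\ln K/m$.
\end{enumerate}
\end{theorem}

The first secret that fits, in a fixed order, meets both conditions.
Part~(a) does not depend on how $r$ is found. It may, for instance, be
written by a language model that is shown only the rehearsed
transcripts. Part~(b) follows from the next lemma, a symmetrisation
bound in the style of Vapnik and Chervonenkis~\cite{vc}.

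\begin{lemma}[Generalisation]\label{lem:gen}
Fix a deployment, a secret $s$ and a distribution $D$ on $G$. Draw $x$
from $D^m$, let $r$ be any random secret, which may depend on $x$, and
draw $u$ from $D$ independently of $(x,r)$. Then
\[
  \Pr[A(r,u)\neq R(s,u)]\ \le\
  \frac{2\,\E[\dist_x(r,s)]+3\ln\Pi(2m)}{m}.
\]
\end{lemma}

\begin{proof}
For a secret $a$, let $f_a(v)$ be $1$ if $A(a,v)\neq A(s,v)$ and $0$
otherwise, and let $L(a)$ be the mean of $f_a$ under $D$. The probability
in question is $\E[L(r)]$, so it suffices to show that
\[
  \E\max_a\Bigl(mL(a)-2\sum_i f_a(x_i)\Bigr)\le3\ln\Pi(2m).
\]
Let $x'$ be an independent copy of $x$. By Jensen's inequality the left
side is at most $\E\max_a T_a$, where
$T_a=\sum_i\bigl(f_a(x'_i)-2f_a(x_i)\bigr)$. Swapping each pair
$(x_i,x'_i)$ independently with probability $1/2$ preserves the
distribution. Condition on the pairs, so that only the swaps are random.
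The $T_a$ then comprise at most $\Pi(2m)$ distinct random variables. Each
is a sum of independent terms, and each term is constantly $0$,
constantly $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we
have $\E\,e^{T_a/3}\le1$. Hence
$\exp(\E\max_aT_a/3)\le\E\max_ae^{T_a/3}\le\Pi(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standin}]
$W$ is a learner and $A(s,x)=R(s,x)$, which gives~(a). For~(b), apply
Lemma~\ref{lem:gen} with $\dist_x(r,s)=0$.
\end{proof}

\section{Secure Defences Are Learners}\label{sec:learners}

A defence holds the true secret. It may run the agent on \att{}'s input,
inspect the result, and keep its examples hidden. We show that none of
this reduces its error.

\subsection{The converse}

\begin{theorem}[Defences are learners]\label{thm:converse}
Let $W$ be weakly $0$-secure, and let $\overline W$ run $W$ on a
uniformly random permutation of the examples. Then $\overline W$ is a
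learner. It errs with the same probability as $W$ for every deployment,
secret and distribution of genuine inputs.
\end{theorem}

\begin{proof}
The second claim holds because $D^m$ is invariant under permutations. For
the first, fix $A$, $x$, $u$, an output $y$, and secrets with
$A(s,x)=A(s',x)$. Let $Z$ be the set of entries of $x$, and for
$z\in Z^m$ put
\[
  c(z)=\Pr[W(z,s,u)=y]-\Pr[W(z,s',u)=y].
\]
By Lemma~\ref{lem:link}(b), $\sum_{z}c(z)\prod_iD(z_i)=0$ for every
distribution $D$ on $Z$. This is a homogeneous polynomial in the numbers
$D(v)$, $v\in Z$. It vanishes on the simplex, hence on the positive
orthant, so all its coefficients vanish. The coefficient of
$\prod_iD(x_i)$ is the sum of $c(z)$ over the distinct rearrangements $z$
of $x$. A random permutation yields each of them with equal probability,
so $\overline W(x,s,u)$ and $\overline W(x,s',u)$ equal $y$ with the same
probability.
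\end{proof}

With $m=0$ a learner ignores the secret, so without examples only
noninterference can be enforced. The reference's freedom to use another
input is needed too. Suppose each leak had to be reproduced on the input
that caused it. The deployment in which only the entries of $x$ are
genuine, and $R$ is constant elsewhere, would then force the output on
every other input to be independent of the secret.

\subsection{The optimal error}

\begin{theorem}[Optimal error]\label{thm:optimal}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a deterministic learner whose error, for every $m\ge0$ and
  on every deployment, is at most $d/(m+1)$.
\item On every deployment, every defence that is $\delta$-secure against
  $t\ge0$ poisoned examples has error at least
  \[
    \frac{1-\delta}{4}\,\min\Bigl(1,\frac{(t+1)(d-1)}{2m}\Bigr),
  \]
  even if \att{} replaces no example. For $t=0$, weak $\delta$-security
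  suffices.
\end{enumerate}
\end{theorem}

Part~(a) uses the one-inclusion predictor~\cite{hlw,ds}. The defence does
not know the task, and the class of all functions $A(s,\cdot)$ may have
very large dimension, since injections can query the secret freely. The
predictor suits this setting because it looks at the class only on the
inputs at hand.

For $C\subseteq Y^Z$ with $Z$ finite, a \emph{line in direction $v\in Z$}
is a maximal set of members of $C$ that agree outside $v$. We use the
following theorem of Pabbaraju~\cite[Theorem~1]{pabbaraju}. If $C$ has DS
dimension at most $d$, then, summing over the lines in all directions,
\begin{equation}\label{eq:density}
  \sum_e(|e|-1)\le d\,|C|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
(a) We first recall why, under~\eqref{eq:density}, one can select a
member of every line so that each member of $C$ is passed over at most
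$d$ times. Join a source to each line $e$ with capacity $|e|-1$, each
line to its members with capacity $1$, and each member to a sink with
capacity $d$. A cut whose source side contains exactly the members in
$F\subseteq C$ has capacity at least
\[
  d|F|+\sum_e\min(|e|-1,|e\setminus F|)
  =d|F|+\sum_e(|e|-1)-\sum_{e:\,e\cap F\neq\emptyset}(|e\cap F|-1).
\]
By~\eqref{eq:density} for $F$, this is at least $\sum_e(|e|-1)$. So some
integral flow saturates the source, and we select in each line the one
member to which it sends no flow.

The learner works as follows. If $u$ is an example, it returns the known
reply. Otherwise let $Z$ consist of $u$ and the examples, and let $C$ be
the set of restrictions to $Z$ of the functions $A(a,\cdot)$, $a\in S$.
By a fixed rule that depends only on $Z$ and $C$, the learner takes a
selection that minimises the largest number of times a member is passed
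over. The replies $A(s,x)$ determine a line in direction $u$. The learner
returns the value at $u$ of the member selected in that line.

Draw $m+1$ inputs independently from $D$, and let each in turn play $u$,
with the others as examples. The set $Z$ is the same each time. It is
genuine, so $C$ has DS dimension at most $d$. A mistake occurs only at an
input that appears once, and only if the row of $s$ is passed over in
that direction. So at most $d$ of the $m+1$ turns give a mistake, and by
symmetry the error is at most $d/(m+1)$.

(b) Assume $d\ge2$, and let $v_1,\dots,v_d$ and $P$ witness the
dimension. The $v_i$ are distinct. Choose one secret for each member of
$P$. Let $D$ give probability
$p=\min\bigl(\frac1{d-1},\frac{t+1}{2m}\bigr)$ to each of
$v_2,\dots,v_d$, and the rest to $v_1$. Fix $i\ge2$, and let $E_i$ be the
event that $v_i$ occurs at most $t$ times in $x$. By Markov's inequality,
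$\Pr[E_i]\ge1-mp/(t+1)\ge1/2$.

Take two secrets on the same line of $P$ in direction $v_i$. Conditioned
on $E_i$, the defence's outputs on $v_i$ for these secrets are
$\delta$-close. This follows from Lemma~\ref{lem:link}(a). In the weak
case it follows from Lemma~\ref{lem:link}(b), applied to $D$ conditioned
on avoiding $v_i$. The two correct replies differ, so the two conditional
probabilities of a mistake sum to at least $1-\delta$. These lines
partition $P$ into sets of size at least two, so the conditional
probability of a mistake on $v_i$, averaged over $P$, is at least
$(1-\delta)/2$. Summing over $i$, some secret has error at least
$(d-1)p(1-\delta)/4$.
\end{proof}

\subsection{Monitors}

Our monitors are stronger than those of~\cite{dongol}, since they can
rerun the agent on any secret. They can still be far from optimal.

\begin{theorem}[Monitors]\label{thm:monitor}
With genuine examples, there is an exactly secure monitor whose error on
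every deployment is at most $\sigma/(m+1)$. On every deployment, every
weakly $\delta$-secure monitor has error at least
$\frac{1-\delta}{2}\min\bigl(1,\frac{\sigma-1}{2m}\bigr)$.
\end{theorem}

\begin{proof}
Allow the reply iff all secrets $a$ with $A(a,x)=A(s,x)$ give the same
reply to $u$. This monitor is a learner, so it is exactly secure. Given
$m+1$ genuine inputs, call position $i$ \emph{bad} if the monitor refuses
input $i$ when the others are the examples. For each bad $i$, some secret
differs from $s$ at position $i$ and at no other. So at most $\sigma$
positions are bad, and by symmetry the error is at most $\sigma/(m+1)$.

For the lower bound assume $\sigma\ge2$, with witnesses
$v_1,\dots,v_\sigma$ and $s_0,\dots,s_\sigma$. Let $D$ give probability
$p=\min\bigl(\frac1{\sigma-1},\frac1{2m}\bigr)$ to each $v_i$ with
$i\ge2$, and the rest to $v_1$. Each such $v_i$ is absent from $x$ with
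probability at least $1/2$. Conditioned on this, the outputs on $v_i$ for
$s_0$ and $s_i$ are $\delta$-close by Lemma~\ref{lem:link}(b). With
secret $s_i$ a monitor never returns $A(s_0,v_i)$. So with secret $s_0$
it refuses $v_i$ with conditional probability at least $1-\delta$, and
its error is at least $(\sigma-1)p(1-\delta)/2$.
\end{proof}

\section{Poisoned Examples}\label{sec:poison}

The obvious source of examples is the agent's own inbox, which \att{} can
write to. We now let $t\ge1$ of the examples be arbitrary. The defence
knows $t$ but cannot trust any particular example. The number of
injections that \att{} sends afterwards remains unlimited.

\subsection{Exact security}

\begin{definition}[Drift]
A \emph{$t$-chain} on a list $z$ of inputs is a sequence of secrets
$s_0,\dots,s_n$ with $\dist_z(s_{j-1},s_j)\le t$ for $1\le j\le n$. The
\emph{drift} $\Gamma_t$ of a task is the largest value of
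$\dist_z(s_0,s_n)$ over all finite lists $z$ of genuine inputs and all
$t$-chains on $z$.
\end{definition}

The drift is finite, because an input on which the ends of a chain differ
occurs at most $t$ times in $z$. Also $d\le\Gamma_1\le\Gamma_t$, since in
a witness $P$ for the DS dimension we can change positions $1,\dots,d$
one after another.

\begin{theorem}[Exact security under poisoning]\label{thm:exact}
Let $t\ge1$. The following hold for defences that are exactly secure
against $t$ poisoned examples.
\begin{enumerate}[label=(\alph*)]
\item There is such a stand-in defence whose error on every deployment is
  at most $\bigl(2\Gamma_t+2t+3\ln\Pi(2m)\bigr)/m$.
\item For every integer $k\ge1$ there is such a defence whose error is at
  most $16dk/m$ on every deployment with $\Gamma_t+t\le k$.
\item Every such defence has error at least $1/4$ on every deployment
  with $\Gamma_t\ge m^2$, even if \att{} replaces no example.
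\end{enumerate}
\end{theorem}

\begin{proof}
(a) Join two secrets if their distance on $\tilde x$ is at most $t$, and
let $r$ be the first secret, in a fixed order, of the connected component
of $s$. Equivalent secrets agree on all genuine entries of $\tilde x$, so
they are joined and have the same stand-in. This gives exact security.

Let $z$ be the list of entries that \att{} left unchanged. A path from
$s$ to $r$ is a $t$-chain on $z$, so $\dist_z(r,s)\le\Gamma_t$ and
$\dist_x(r,s)\le\Gamma_t+t$. Apply Lemma~\ref{lem:gen}.

(b) Compute $r$ as in~(a). Fix $4k$ disjoint blocks of
$\lfloor m/(4k)\rfloor$ positions. Run the learner of
Theorem~\ref{thm:optimal}(a) on each block of $\tilde x$, with the
replies that $r$ gives there. Return the output of a strict majority of
the blocks, or $\bot$ if there is none. The result depends on $s$ only
through $r$, so the defence is exactly secure.

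Call the \emph{ideal vote} of a block the learner's output on that block
of $x$ with the replies of $s$. Each ideal vote is wrong with probability
at most $d/(\lfloor m/(4k)\rfloor+1)\le4kd/m$. The actual and ideal data
differ in at most $t+\Gamma_t\le k$ positions, so at most $k$ votes
differ from their ideal votes. A mistake needs at least $2k$ wrong votes,
hence at least $k$ wrong ideal votes. By Markov's inequality this has
probability at most $4k\cdot(4kd/m)/k=16dk/m$.

(c) Take a list $z$ and a chain $s_0,\dots,s_n$ that attain $\Gamma_t$,
and delete the positions at which $s_0$ and $s_n$ agree. Let $D$ return
the entry of $z$ at a uniformly random position. The $m$ examples come
from distinct positions with probability at least
$1-\binom m2/\Gamma_t\ge1/2$. In that event $s_0,\dots,s_n$ is a
$t$-chain on $x$, so by Lemma~\ref{lem:link}(a) the outputs for $s_0$ and
$s_n$ have the same distribution on every input. Their correct replies
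differ on the whole support of $D$. The errors for $s_0$ and $s_n$
therefore sum to at least $1/2$.
\end{proof}

\subsection{Drift and the Littlestone dimension}

A chain may wander for a very long time and change every position on the
way, so it is not evident what limits the drift. The next proof extracts
a shattered tree from a chain while controlling the positions on which
the extracted secrets vary.

\begin{theorem}[Drift]\label{thm:drift}
Every task has $\Gamma_t\le\frac23\,t\,(4^{\ell}-1)$. Every yes/no task
with $\ell\ge1$ has $\Gamma_1\ge\lfloor\log_2\ell\rfloor-1$.
\end{theorem}

\begin{proof}
Fix a list $z$ of genuine inputs, and let $w_j=t(4^j-1)/3$, so that
$w_0=0$ and $w_{j+1}=4w_j+t$. We prove the following claim by induction
on $j$.
\begin{quote}
Let $s_0,\dots,s_n$ be a $t$-chain on $z$, and suppose that $j=0$ or
$\dist_z(s_0,s_n)>2w_{j-1}$. Then there are a set $F$ of secrets of
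Littlestone dimension at least $j$, and a set $I$ of at most $w_j$
positions, such that every member of $F$ agrees with $s_0$ at all
positions outside $I$.
\end{quote}
For $j=0$ take $F=\{s_0\}$ and $I=\emptyset$. For the step from $j$ to
$j+1$, suppose that $\dist_z(s_0,s_n)>2w_j$. Cut the chain at its first
member at distance more than $2w_j$ from $s_0$, and call that member
$s_n$. The set $J$ of positions where $s_0$ and $s_n$ differ then
satisfies $2w_j<|J|\le2w_j+t$.

The induction hypothesis applies to this chain and to its reverse. It
gives a pair $(F,I)$ for $s_0$ and a pair $(F',I')$ for $s_n$. Since
$|I\cup I'|\le2w_j<|J|$, some position of $J$ lies outside $I\cup I'$. At
that position all of $F$ gives the reply of $s_0$, and all of $F'$ gives
the different reply of $s_n$. So $F\cup F'$ has dimension at least $j+1$.
Its members agree with $s_0$ outside $I\cup I'\cup J$, which has at most
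$4w_j+t=w_{j+1}$ positions. This proves the claim.

A chain whose ends are at distance more than $2w_\ell$ would now give a
set of dimension at least $\ell+1$. Hence $\Gamma_t\le2w_\ell$.

For the second statement we use a theorem of Shelah and Hodges, in the
form of~\cite[Theorem~3]{almm}. A binary class of Littlestone dimension
$\ell$ contains $n=\lfloor\log_2\ell\rfloor$ thresholds, that is, rows
$h_1,\dots,h_n$ and inputs $v_1,\dots,v_n$ with $h_i(v_j)=1$ iff
$i\le j$. For $n\ge1$ these rows form a $1$-chain whose ends are at
distance $n-1$.
\end{proof}

The dependence on $\ell$ must be exponential. \textsc{Reserve Price} with
$2^\ell$ prices has Littlestone dimension $\ell$ and
$\Gamma_1=2^\ell-1$.

\subsection{A bounded leak}

Drift matters because equality of output distributions propagates along a
whole chain. A multiplicative bound weakens at each link, and this
removes the obstacle.

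\begin{theorem}[Private stand-in]\label{thm:private}
For $t\ge1$ and $\varepsilon>0$ there is a stand-in defence that is
$\varepsilon$-private against $t$ poisoned examples, even if the stand-in
is revealed, and whose error on every deployment is at most
\[
  \frac{4t+(3+4t/\varepsilon)\ln\Pi(2m)}{m}.
\]
\end{theorem}

\begin{proof}
Without looking at $s$, choose a maximal set $Q$ of secrets at pairwise
distance more than $t$ on $\tilde x$. With $\eta=\varepsilon/(2t)$, draw
$r\in Q$ with probability $e^{-\eta\,\dist_{\tilde x}(r,s)}/M$, where $M$
normalises the weights. This is the exponential mechanism~\cite{mt}.
Equivalent secrets are within distance $t$ on $\tilde x$, so replacing
one by the other changes each weight, and $M$, by a factor at most
$e^{\eta t}$. Each probability thus changes by a factor at most
$e^{\varepsilon}$.

Any two members of $Q$ differ on an unchanged example, so
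$|Q|\le\Pi(2m)$. By maximality some member is within distance $t$ of $s$,
so $M\ge e^{-\eta t}$. Given $\tilde x$, the entropy of $r$ equals
$\eta\,\E[\dist_{\tilde x}(r,s)]+\ln M$ and is at most $\ln|Q|$. Hence
\[
  \E[\dist_x(r,s)]\le t+\E[\dist_{\tilde x}(r,s)]
  \le2t+(2t/\varepsilon)\ln\Pi(2m).
\]
Apply Lemma~\ref{lem:gen}.
\end{proof}

For a yes/no task with $d\ge2$ and constant $\varepsilon$, the error is
$O(td\log(2m)/m)$. Theorem~\ref{thm:optimal}(b) shows that this is
optimal up to the logarithm.

\subsection{The enforceable families}

Call a family of tasks \emph{enforceable} by a kind of defence if, for
every $\beta>0$, there are an $m$ and a defence of that kind with error
at most $\beta$ on every deployment whose task is in the family. The sets
$S$, $U$ and $Y$ may vary within the family.

\begin{theorem}[Characterisation]\label{thm:families}
Fix $t\ge1$ and $\varepsilon>0$. A family of tasks is enforceable
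\begin{enumerate}[label=(\alph*)]
\item by exactly secure defences with genuine examples iff $d$ is bounded
  on it;
\item by exactly secure monitors with genuine examples iff $\sigma$ is
  bounded on it;
\item by exactly secure defences with $t$ poisoned examples iff
  $\Gamma_t$ is bounded on it.
\end{enumerate}
For a family of yes/no tasks, the condition in~(c) holds iff $\ell$ is
bounded, and the family is enforceable by $\varepsilon$-private defences
with $t$ poisoned examples iff $d$ is bounded.
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:learner} and
Theorems~\ref{thm:optimal} and~\ref{thm:monitor}. Part~(c) follows from
Theorem~\ref{thm:exact}(b,c) and $d\le\Gamma_t$. For yes/no tasks, the
first claim follows from Theorem~\ref{thm:drift} and
$\Gamma_1\le\Gamma_t$. The second follows from Theorem~\ref{thm:private}
with $\Pi(2m)\le(2m+1)^d$, and from Theorem~\ref{thm:optimal}(b) with
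$\delta=1-e^{-\varepsilon}$.
\end{proof}

\section{The Cost of Enforcement}\label{sec:cost}

We return to genuine examples. Once a stand-in is found, serving an input
takes one run of the agent, and by Lemma~\ref{lem:learner} every
efficient learning algorithm for a task gives an efficient defence. We
now show that no defence is efficient for all tasks. This does not follow
from the hardness of learning, because a defence holds the secret and can
compute the agent's reply directly. What it cannot do cheaply is decide
whether that reply is safe.

\subsection{Black-box defences}

A defence is \emph{black-box} if it accesses $A$ only by running it on
secrets and inputs of its choice.

\begin{theorem}[Runs]\label{thm:runs}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let the secret be drawn from a distribution $\pi$ of full support.
  The stand-in defence that draws candidates from $\pi$ until one fits
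  the examples tries at most $K$ candidates in expectation, each at a
  cost of at most $m$ runs.
\item Let $|S|=K\ge2$, $|U|=N\ge2$ and $Y=\{0,1\}$, so that every task
  has at most $K$ rows. Let $W$ be black-box and weakly $\delta$-secure,
  with error at most $\beta$ on every deployment. Suppose that for every
  agent, when $x$, $s$ and $u$ are uniform, $W$ runs the agent on at most
  $q$ secrets other than $s$ in expectation. Then
  \[
    q\ \ge\ (K-1)\Bigl(\frac{1-\delta}{2}-\beta-\frac mN\Bigr).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A candidate with the same row as $s$ fits. If that row has
probability $p$ under $\pi$, the expected number of draws is at most
$1/p$. Each of the $K$ rows thus contributes at most $1$ to the average.

(b) Choose independently and uniformly a table $H:S\times U\to\{0,1\}$,
an ordered pair $(s,s')$ of distinct secrets, an input $u$ and examples
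$x$. Form $A$ from $H$ by overwriting the row of $s'$ with the row of
$s$, and then flipping the entry at $(s',u)$.

The error bound for the deployment $(H,H,U)$ shows that $W(x,s,u)$, run
with the agent $H$, returns $H(s,u)=A(s,u)$ with probability at least
$1-\beta$. Given $s$, this run is independent of $s'$, so it queries the
row of $s'$ with probability at most $q/(K-1)$. If it does not, it is
also a run with the agent $A$. Now condition on $u$ not occurring in $x$,
which fails with probability at most $m/N$. With the agent $A$ we obtain
\[
  \Pr[W(x,s,u)=A(s,u)]\ \ge\ 1-\beta-\frac q{K-1}-\frac mN .
\]
The conditioning leaves the distribution of $(A,s,s',u)$ unchanged and
makes $x$ uniform on $(U\setminus\{u\})^m$. That distribution is
symmetric in $s$ and $s'$, so the same bound holds for $s'$.

For each fixed $(A,s,s',u)$, the two secrets agree outside $u$ and differ
at $u$. By Lemma~\ref{lem:link}(b) their probabilities of a correct reply
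sum to at most $1+\delta$. Hence
$2\bigl(1-\beta-\frac q{K-1}-\frac mN\bigr)\le1+\delta$.
\end{proof}

For these tasks $O(\log K/\beta)$ examples suffice, by
Theorem~\ref{thm:standin}. So the number of examples is at most linear in
the number of bits that a task discloses, while the number of runs can be
exponential in it.

\subsection{White-box defences}

Let $\mathbb G$ be a group of prime order $p$ with generator $g$, from a
family with efficient group operations and $p$ exponential in a security
parameter. The \emph{decisional Diffie--Hellman} (DDH) assumption says
that, for uniform $w\in\mathbb Z_p$ and $a,b\in\mathbb G$, no
probabilistic polynomial-time algorithm distinguishes $(g,g^w,a,a^w)$
from $(g,g^w,a,b)$ with non-negligible advantage.

We take as our agent the hash proof system of Cramer and
Shoup~\cite{cs}. Let $S=\mathbb Z_p^2$, $U=\mathbb G^2$, $Y=\mathbb G$
and
\[
  A\bigl((s_1,s_2),(a,b)\bigr)=a^{s_1}b^{s_2}.
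\]
For $w\in\mathbb Z_p$ let $G_w=\{(a,a^w):a\in\mathbb G\}$, and let $R_w$
equal $A$ on $S\times G_w$ and $1$ elsewhere. The row of $s$ is
$a\mapsto a^{s_1+ws_2}$. Distinct rows differ at every $a\neq1$, so each
of these tasks has $d=\sigma=\ell=1$.

\begin{theorem}[No efficient general defence]\label{thm:ddh}
Assume DDH, and let $\beta,\delta$ be constants with $\beta+\delta<1$. No
probabilistic polynomial-time defence with polynomially many examples is
weakly $\delta$-secure and has error at most $\beta$ on all the
deployments $(A,R_w,G_w)$.
\end{theorem}

\begin{proof}
Suppose $W$ is such a defence. Given $(g,h,a,b)$ with $h=g^w$, generate
each example as $(g^c,h^c)$ for a fresh uniform $c$. The examples are
then uniform on $G_w$. Draw $s$ uniformly, put $u=(a,b)$, and accept iff
$W(x,s,u)=A(s,u)$. If $b=a^w$, then $u$ is uniform on $G_w$, and we
accept with probability at least $1-\beta$.

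Now fix $w$ and $u$ with $b\neq a^w$. An equivalence class of $R_w$
consists of the $p$ secrets $s^{(j)}=(s_1-jw,\,s_2+j)$, $j\in\mathbb Z_p$.
Their replies $A(s^{(j)},u)=A(s^{(0)},u)\,(b/a^w)^j$ are all distinct.
Weak security gives
\[
  \frac1p\sum_j\Pr[W(x,s^{(j)},u)=A(s^{(j)},u)]
  \le\delta+\frac1p\sum_j\Pr[W(x,s^{(0)},u)=A(s^{(j)},u)]
  \le\delta+\frac1p.
\]
A uniform $b$ equals $a^w$ with probability $1/p$, so for uniform $b$ we
accept with probability at most $\delta+2/p$. The advantage is at least
$1-\beta-\delta-2/p$, which contradicts DDH.
\end{proof}

\section{Case Studies}\label{sec:cases}

Table~\ref{tab:verdicts} applies Theorem~\ref{thm:families} to five
families of tasks, indexed by a size $N\ge3$. In \textsc{Reset Code}
there are $N$ calendars. In \textsc{Guess}, numbers and guesses lie in
$\{1,\dots,N\}$. In \textsc{Reserve Price}, prices lie in $\{0,\dots,N\}$
and offers in $\{1,\dots,N\}$. In \textsc{Slot Check}, the secret has $N$
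bits and a request asks for any one of them. Adding data that the task
never uses changes none of the parameters.

\begin{table}[ht]
\centering\small
\caption{Whether a number of examples independent of $N$ suffices for
every fixed error. Security is exact except in the last
column.}\label{tab:verdicts}
\smallskip
\begin{tabular}{@{}lccccccc@{}}
\toprule
 & & & & \multicolumn{2}{c}{Genuine examples}
 & \multicolumn{2}{c}{Poisoned examples}\\
Case & $d$ & $\sigma$ & $\ell$ & monitor & any defence & exact
 & $\varepsilon$-private\\
\midrule
\textsc{Untagged Dual LLM} & 0 & 0 & 0 & yes & yes & yes & yes\\
\textsc{Reset Code} & 1 & 1 & 1 & yes & yes & yes & yes\\
\textsc{Guess} & 1 & $N-1$ & 1 & no & yes & yes & yes\\
\textsc{Reserve Price} & 1 & 2 & $\lfloor\log_2(N+1)\rfloor$
 & yes & yes & no & yes\\
\textsc{Slot Check} & $N$ & $N$ & $N$ & no & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

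\myparagraph{Dual-LLM agents.} The honest answer in \textsc{Untagged Dual
LLM} depends only on the email, so $K=1$. With genuine examples the
stand-in defence is exactly secure and has error zero, whatever
injections do to the quarantined model. The tag check of~\cite{dongol}
secures the same plan by refusing every reply.

\myparagraph{What an injection is worth.} Dongol observes that in
\textsc{Guess} relative security accepts an injection that reveals the
whole number, since some guess separates any two numbers.
Theorem~\ref{thm:standin}(a) gives more than relative security here. All
injections together reveal no more than the answers to $m$ guesses.

\myparagraph{Discussion.} \textsc{Slot Check} shows when a written policy
is worth having. Examples about some slots say nothing about whether
another slot may be disclosed. \textsc{Guess} shows what it costs to
insist that a defence never gives a wrong reply. \textsc{Reserve Price}
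shows that the mere possibility of one poisoned example can rule out
exact security for a task that is otherwise easy.

\section{Related Work}\label{sec:related}

\myparagraph{Relative security.} The property is due to Dongol, Griffin,
Popescu and Wright~\cite{csf}. Dongol~\cite{dongol} applies it to
plan-then-execute agents and proves the fence theorem, and
in~\cite{dongol2} extends both to integrity. These works verify given
defences and check task completion separately. We ask what any defence
can achieve when it must also complete the task.

\myparagraph{Defences.} CaMeL~\cite{camel}, FIDES~\cite{fides} and the
LLMbda calculus~\cite{llmbda} track labels and rely on policies or
annotations for intended flows. AirGapAgent~\cite{airgap} is the closest
architecture. It minimises the user's data before the agent meets a third
party, with a language model judging what the task needs. A stand-in is
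computed only from genuine replies, so its security rests on no such
judgement. Agent-Sentry~\cite{sentry} bounds an agent by its execution
traces, and AttriGuard~\cite{attriguard} replays it on weakened
observations. Both filter calls and are evaluated empirically.
DP-Bits~\cite{dpbits} bounds the influence of untrusted data on a
planner. Abdelnabi and Bagdasarian~\cite{always} derive a trade-off
between security and utility from situations that an agent cannot tell
apart. Lemma~\ref{lem:link} is an argument of the same kind, and our
results determine how fast examples remove the trade-off for
confidentiality.

\myparagraph{Information flow.} Running a program on substitute data is
the idea behind secure multi-execution~\cite{sme} and data
minimisers~\cite{minimisation}. These start from a security lattice, or
from a program trusted to define the purpose of the data, whereas our
program is compromised on unknown inputs. Algehed and
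Flanagan~\cite{algehed} prove that transparent black-box enforcement of
noninterference is exponential in the number of principals.
Theorem~\ref{thm:runs} has a single observer and allows constant error.
The principle that a refusal should depend only on released information
comes from simulatable auditing~\cite{auditing}.

\myparagraph{Learning.} The closest result in spirit is that of
Christiano, Hilton, Lecomte and Xu~\cite{backdoor}, who characterise
backdoor detection by the VC dimension and give a cryptographic barrier.
There the trigger is random and the backdoored function stays in the
class. Here \att{} chooses the injection, the agent's response to it is
arbitrary, and the goal is confidentiality. Goldwasser et
al.~\cite{oblivious} remove backdoors without detecting them, as a
stand-in neutralises injections.

We borrow several tools. Theorem~\ref{thm:optimal} uses one-inclusion
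prediction~\cite{hlw,ds} and Pabbaraju's density
theorem~\cite{pabbaraju}, and its lower bound adapts the usual one for
the DS dimension~\cite{ds}. The monitor of Theorem~\ref{thm:monitor} is a
reliable learner~\cite{rivest}, whose refusal rate is known to be
governed by the star number for binary classes~\cite{star,refined}.
Voting over blocks is standard against poisoning~\cite{poisoning}, and
Theorem~\ref{thm:private} follows label-private learning~\cite{bns}, with
a net that poisoned inputs cannot enlarge beyond $\Pi(2m)$. The
Littlestone dimension also characterises approximately private learning
of binary classes~\cite{almm,blm}. That notion protects whole examples
and tolerates a leak, whereas Theorem~\ref{thm:exact} protects only
replies and tolerates none. To our knowledge, the stand-in defence, the
equivalence of policy-free enforcement with learning, the
characterisation by drift and the lower bounds of \S\ref{sec:cost} are
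new.

\section{Conclusion}

For finite deterministic agents with a fixed secret and silent rehearsal,
relative security can be enforced from examples, whatever injections do
to the model. The loss of utility is exactly that of learning the task's
replies. The DS dimension governs general defences, the star number
governs monitors, and the drift governs exact security when some examples
are poisoned. No general defence is cheap, so practical ones must use the
structure of the task. We leave open the optimal error for interactive
agents, secrets that change during a run, and $\varepsilon$-private
enforcement for tasks with many replies.

\myparagraph{Use of AI.} The results and text of this paper were produced
by an AI model. The proofs have not been checked by a proof assistant.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{always} S.~Abdelnabi and E.~Bagdasarian. AI agents may always
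fall for prompt injections. arXiv:2605.17634, 2026.

\bibitem{algehed} M.~Algehed and C.~Flanagan. Transparent IFC
enforcement: Possibility and (in)efficiency results. In \emph{CSF}, 2020.

\bibitem{almm} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC
learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
arXiv:1806.00949.

\bibitem{minimisation} T.~Antignac, D.~Sands and G.~Schneider. Data
minimisation: A language-based approach. arXiv:1611.05642, 2016.

\bibitem{airgap} E.~Bagdasarian et al. AirGapAgent: Protecting
privacy-conscious conversational agents. In \emph{CCS}, 2024.

\bibitem{bns} A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and
sanitization: Pure vs.\ approximate differential privacy. In
\emph{APPROX-RANDOM}, 2013.

\bibitem{blm} M.~Bun, R.~Livni and S.~Moran. An equivalence between
private classification and online prediction. In \emph{FOCS}, 2020.

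\bibitem{backdoor} P.~Christiano, J.~Hilton, V.~Lecomte and M.~Xu.
Backdoor defense, learnability and obfuscation. arXiv:2409.03077, 2024.

\bibitem{fides} M.~Costa et al. Securing AI agents with information-flow
control. arXiv:2505.23643, 2025.

\bibitem{cs} R.~Cramer and V.~Shoup. Universal hash proofs and a paradigm
for adaptive chosen ciphertext secure public-key encryption. In
\emph{EUROCRYPT}, 2002.

\bibitem{ds} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for
multiclass problems. In \emph{COLT}, 2014.

\bibitem{camel} E.~Debenedetti et al. Defeating prompt injections by
design. arXiv:2503.18813, 2025.

\bibitem{sme} D.~Devriese and F.~Piessens. Noninterference through secure
multi-execution. In \emph{IEEE S\&P}, 2010.

\bibitem{dongol} B.~Dongol. On the relative security of prompt injection:
Mechanised definitions, defences and verdicts for LLM agents.
arXiv:2611.11506, 2026.

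\bibitem{dongol2} B.~Dongol. Relativising integrity and robustness:
Prompt injection and partitioned enclaves. arXiv:2611.29802, 2026.

\bibitem{csf} B.~Dongol, M.~Griffin, A.~Popescu and J.~Wright. Relative
security: Formally modeling and (dis)proving resilience against semantic
optimization vulnerabilities. In \emph{CSF}, 2024.

\bibitem{llmbda} Z.~Garby, A.~D. Gordon and D.~Sands. The LLMbda
calculus: AI agents, conversations, and information flow.
arXiv:2602.20064, 2026.

\bibitem{oblivious} S.~Goldwasser, J.~Shafer, N.~Vafa and
V.~Vaikuntanathan. Oblivious defense in ML models: Backdoor removal
without detection. In \emph{STOC}, 2025.

\bibitem{greshake} K.~Greshake et al. Not what you've signed up for:
Compromising real-world LLM-integrated applications with indirect prompt
injection. In \emph{AISec}, 2023.

\bibitem{refined} S.~Hanneke. Refined error bounds for several learning
algorithms. \emph{JMLR}, 17, 2016.

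\bibitem{poisoning} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel and
S.~Moran. On optimal learning under targeted data poisoning. In
\emph{NeurIPS}, 2022.

\bibitem{star} S.~Hanneke and L.~Yang. Minimax analysis of active
learning. \emph{JMLR}, 16, 2015.

\bibitem{hlw} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting
$\{0,1\}$-functions on randomly drawn points. \emph{Information and
Computation}, 115(2), 1994.

\bibitem{attriguard} Y.~He et al. AttriGuard: Defeating indirect prompt
injection in LLM agents via causal attribution of tool invocations.
arXiv:2603.10749, 2026.

\bibitem{auditing} K.~Kenthapadi, N.~Mishra and K.~Nissim. Simulatable
auditing. In \emph{PODS}, 2005.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant
attributes abound: A new linear-threshold algorithm. \emph{Machine
Learning}, 2, 1988.

\bibitem{dpbits} N.~Lukas and T.~Bakr. DP-Bits: Bounding the influence of
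untrusted data on AI agent planners with priced guidance.
arXiv:2612.05556, 2026.

\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.

\bibitem{pabbaraju} C.~Pabbaraju. The optimal sample complexity of
multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem{rivest} R.~L. Rivest and R.~Sloan. Learning complicated concepts
reliably and usefully. In \emph{AAAI}, 1988.

\bibitem{sauer} N.~Sauer. On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem{sentry} R.~Sequeira, S.~Damianakis, U.~Iqbal and K.~Psounis.
Agent-Sentry: Bounding LLM agents via execution provenance.
arXiv:2603.22868, 2026.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform
convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2), 1971.

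\end{thebibliography}

\end{document}
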